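# On the Memory That Coin Tosses Save a Learning Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** People who cannot remember everything often get by with guessing. Freivalds, Kinber, and Smith showed that learning machines can do the same. They gave a class of recursive functions that is learned with probability 1 in constant long-term memory, but needs logarithmic memory deterministically. We ask how large this saving can be. Let $n$ be the size of the input read so far and $\ell$ the length of its longest datum. Every $s$-state machine that learns with probability 1 can be replaced by a deterministic machine with $(s+1)\log n+O(\ell+\log\log n)$ bits of memory and, if $s\ge2$, by one with $(s-2)\ell+O(\log n)$ bits. The coefficients $s+1$ and $s-2$ are both optimal. Two states can therefore always be traded for logarithmic memory, whereas three states can force a deterministic machine to keep $n-o(n)$ bits. If any positive probability of failure is allowed, one state can force linear memory, even on data of logarithmic length.

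**Categories and Subject Descriptors:** F.1.2 [Computation by Abstract Devices]: Modes of Computation (probabilistic computation); I.2.6 [Artificial Intelligence]: Learning (induction)

**Additional Key Words and Phrases:** derandomization, inductive inference, long-term memory, probabilistic automata, recursion theorem

## 1. *Introduction*

Someone who cannot keep a tally may still act as if they had one, by reacting to each occurrence with a small probability. Freivalds, Kinber, and Smith [1995a] proved a theorem of this kind about machines that learn recursive functions. They constructed a class that a finite-state probabilistic machine learns with probability 1, and for which deterministic machines need $\Theta(\log n)$ bits of long-term memory.

Their theorem concerns a single class. Is a logarithm all that a coin can save? More precisely, if a machine with $s$ states learns a class with probability 1, how much memory might a deterministic machine need for the same class?

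There are two separate costs. A deterministic machine must keep track of the probabilities of the states. It must also keep the conjectures that the probabilistic machine may have issued, since it may need one of them after the datum that suggested it is gone. The first cost dominates when the data are short, and the second when they are long. We determine the leading coefficient of each.

1. Memory $(s+1)\log n+O(\ell+\log\log n)$ always suffices (Theorem 5.1). For every $s\ge1$, memory $(s+1)\log n-O(\log\log n)$ is necessary for some class with $\ell=O(\log\log n)$ (Theorem 6.4).

2. For $s\ge2$, memory $(s-2)\ell+O(\log n)$ always suffices (Theorem 5.2), and the coefficient $s-2$ cannot be lowered. Three states can force $n-\rho(n)$ bits, however slowly the recursive function $\rho$ grows to infinity (Corollary 6.2).

3. Both upper bounds need success probability exactly 1. For any smaller probability, one state can force linear memory, even when $\ell=O(\log n)$ (Theorem 6.5).

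Linear memory suffices for every learnable class. So the known gap, constant against logarithmic, is as large as possible for two states or for polynomially bounded functions. With three states and unrestricted data, the gap is as large as the model permits.

## 2. *Learning in the Limit*

We work in the model of Gold [1967], in the form given by Blum and Blum [1975]. Fix an acceptable programming system $\varphi_0,\varphi_1,\ldots$ [Rogers 1967]. An *inductive inference machine* (IIM) reads the values $f(0),f(1),\ldots$ of a recursive function and from time to time outputs a program, called a *conjecture*. Its *current conjecture* is the one it output last. The machine *learns* $f$ if its current conjecture is eventually constant and computes $f$. The collection of classes learned by deterministic IIMs is $EX$.

A *probabilistic* IIM may also toss a fair coin. We write $EX(M)\langle p\rangle$ for the set of recursive functions that $M$ learns with probability at least $p$. Pitt [1989] proved that this set belongs to $EX$ whenever $p>1/2$. His simulation is not subject to any memory bound.

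## 3. *Limited Memory and Randomness*

The memory saved by randomization was studied early on in statistics. Hellman and Cover [1971] and Hellman [1972] compared deterministic and randomized finite-memory rules for testing hypotheses about independent samples. In automata theory, Rabin [1963] showed that a probabilistic automaton with an isolated cut point can be replaced by a deterministic one. The idea of following an approximate state distribution, which we also use, goes back to his work. In these settings, the possible answers form a fixed finite set, so there is no difficulty in remembering an answer.

In inductive inference, Wiehagen [1976] limited the number of items that a learner may retain. The model that counts bits is that of Freivalds et al. [1995a]. Their Theorems 6.1–6.3 give the separation described above, and are the closest earlier work (see also Freivalds et al. [1995b]). Our lower bounds follow them in combining pumping, the recursion theorem, and the Borel–Cantelli lemmas. Later work treated short-term memory [Ambainis 1995], language learning [Kinber and Stephan 1995], and quantum learners [Freivalds and Bonner 2008]. Memory bounds have recently been studied for language generation as well [Kleinberg et al. 2026; Flammarion et al. 2026]. We know of no earlier general memory bound for derandomizing finite-state learners of recursive functions, other than the linear one.

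Two of our ingredients have relatives elsewhere. The machine of Theorem 6.1 guesses at random until the input confirms a guess, as do the automata that Henzinger et al. [2025] use to separate random from deterministic resolution of nondeterminism. Lemma 6.3 labels each state of an automaton with the least letter counts of the words that reach it. This device comes from the lower bounds for deterministic approximate counting of Ajtai et al. [2022] and Wang [2024]. Wang showed that approximating $k$ counters takes $\Omega(k\log(n/k))$ bits. We prove a variant that gives a large multiplicative gap and also charges for a clock.

We now fix the details of the model. An IIM works in *steps* $t=0,1,\ldots$, and *time $t$* is the moment just before step $t$. Between steps, it retains only its *long-term memory*, a binary string. In step $t$, it reads the datum $f(t)$, computes in an unlimited short-term memory, rewrites its long-term memory, and outputs at most one conjecture. It is not told $t$, and it cannot read its earlier outputs. On any function that it is said to learn, every step must terminate (with probability 1, if the machine is probabilistic).

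A machine has *$s$ states* if its long-term memory takes at most $s$ values between steps. Constant memory is thus the same as finitely many states. Charging for the finite control used within a step, as Freivalds et al. do, would add a constant number of bits to our bounds. The *configuration* of a deterministic IIM consists of its long-term memory and its current conjecture.

A *fragment* is a finite sequence of data. Its *size* $n$ is the total length of their binary numerals, plus one delimiter for each datum. The length of the numeral of $x$ is $|x|$, and $\ell$ is the largest such length in the fragment. A machine learns a class $U$ *in memory* $b(n,\ell)$ if it learns each $f\in U$ and holds at most $b(n,\ell)$ bits after each initial fragment of $f$. Throughout, $s$ is a constant and $\log x$ means $\log_2\max(x,2)$.

## 4. *Preliminary Results*

In this section and the next, $M$ is a probabilistic IIM with a set $Q$ of $s$ states, and $f\in EX(M)\langle1\rangle$.

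A step of $M$ may toss unboundedly many coins, so we first pass to a process that can be computed exactly. For a state $q$ and a datum $x$, list the terminating computations of one step from $q$ on $x$ in a fixed effective order. If $M$ can be in state $q$ at time $t$, then the computations listed for $x=f(t)$ have total probability 1. Keep the shortest initial part of the list with probability at least $1-2^{-t-2}$, and rescale it to have probability 1. This gives rational probabilities $P_t(q,o,q')$ of moving to $q'$ with output $o$, where $o=\bot$ means no output.

Let $R_0$ contain only the initial state. An *edge* of step $t$ is a triple $(q,o,q')$ with $q\in R_t$ and $P_t(q,o,q')>0$. It is *silent* if $o=\bot$. Let $R_{t+1}$ be the set of endpoints of these edges. A deterministic machine that stores $t$ and $R_t$ can compute the edges and their probabilities from $f(t)$.

A *run* is an infinite path of edges, drawn according to the $P_t$. Since $\prod_t(1-2^{-t-2})\ge1/2$, no finite path is more than twice as likely as it is for $M$. Events of probability 0 for $M$ therefore still have probability 0, and almost every run converges to a program for $f$.

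Conjectures may be much longer than the data that cause them, so we store them indirectly. Let $H(q,x,q')$ be the output of the first listed computation from $q$ on $x$ that makes an output and ends in $q'$. If step $t$ has a nonsilent edge from $q$ to $q'$, then $(q,H(q,f(t),q'),q')$ is such an edge. We call the triple $(q,f(t),q')$ a *note* for this conjecture. A note occupies $\ell+O(\log\ell)$ bits.

A conjecture $h$ is *live* at $(t,q)$ if it is the last output on some path from the start that is in state $q$ at time $t$. For $h\in\mathbb N\cup\{\bot\}$, an edge *respects* $h$ if it is silent or outputs $h$. Let $\pi_h(t,q)$ be the probability that a run started at $(t,q)$ uses only edges that respect $h$. Clearly $\pi_\bot\le\pi_h$.

**LEMMA 4.1.** *If $h$ is live at $(t,q)$ and $\pi_h(t,q)>0$, then $\varphi_h=f$.*

PROOF. The runs that converge to $h$ have positive probability. □

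**LEMMA 4.2.** *Let $h\in\mathbb N$ and $Y_t\subseteq R_t$. Suppose that, with positive probability, for all large $t$ the run is in $Y_t$ at time $t$ and respects $h$ in step $t$. Then for all large $t$, some $q\in Y_t$ has $\pi_h(t,q)\ge3/4$.*

PROOF. Choose $t_0$ so that the event $E$, that both conditions hold for all $t\ge t_0$, has positive probability. Let $E_t$ be the event that the first condition holds at times $t_0,\ldots,t$ and the second in steps $t_0,\ldots,t-1$. By the Markov property,
$$\Pr(E)\le\Pr(E_t)\cdot\max_{q\in Y_t}\pi_h(t,q).$$
The events $E_t$ decrease to $E$, so the maximum tends to 1. □

Next we arrange to store probabilities. Let $\delta_t$ be the largest power of 2 not exceeding $1/\bigl(8s(t+2)\lfloor\log(t+2)\rfloor^2\bigr)$. Then
$$s\sum_{t\ge0}\delta_t\le\frac14
\qquad\text{and}\qquad
\log\frac1{\delta_t}=\log t+O(\log\log t).\tag{1}$$
The *mass* of a nonnegative vector $v$ on $R_t$ is the sum of its entries. To *advance* $v$ along a set of edges of step $t$, compute for each $q'$ the sum of $v(q)P_t(q,o,q')$ over the edges of the set that end in $q'$, and round it down to a multiple of $\delta_t$. Advancing never increases the mass. By (1), the total mass ever lost to rounding is at most $1/4$, and a rounded vector of mass at most $s$ occupies $s\log n+O(\log\log n)$ bits.

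For $h\in\mathbb N\cup\{\bot\}$ and $X\subseteq R_t$, the *$h$-test from $X$* starts at time $t$ with the indicator vector of $X$. In every later step, it advances the vector along the edges that respect $h$. The test *fails* if the resulting mass is less than $1/2$.

**LEMMA 4.3.** *If some $q\in X$ has $\pi_h(t,q)\ge3/4$, then the test never fails. If the test never fails, then some $q\in X$ has $\pi_h(t,q)>0$.*

PROOF. Without rounding, the mass would decrease to $\sum_{q\in X}\pi_h(t,q)$. At any time, rounding has lowered it by an amount between 0 and $1/4$. □

A run may converge by falling silent or by repeating one conjecture forever. For the second kind of run we keep *records* $X_t(h)$, for $h\in\mathbb N$. Set $X_t(h)=\emptyset$ for $t\le2^{2^h}$. For $t\ge2^{2^h}$, let $X_{t+1}(h)$ consist of the endpoints of the edges of step $t$ that either output $h$, or are silent and start in $X_t(h)$. Then $h$ is live at every state of $X_t(h)$. A run that makes infinitely many outputs and converges to $h$ is in $X_t(h)$ at all large times $t$. The nonempty records of time $t$ together occupy $O(\log\log n)$ bits.

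**LEMMA 4.4.** *For $t\ge t_0$, let $v_t$ be a nonnegative vector on $R_t$ of mass at least $1/2$, and let $z_t$ be a state maximizing $v_t$. Suppose that $v_{t_0}$ has mass 1 and*
$$v_{t+1}(q')\le\sum_{q,o}v_t(q)P_t(q,o,q').\tag{2}$$
*Then at least one of the following holds:*

(i) *For all large $t$, $\pi_\bot(t,z_t)\ge3/4$.*

(ii) *There is an $h\in\mathbb N$ such that, for all large $t$, some $q\in X_t(h)$ has $v_t(q)>0$ and $\pi_h(t,q)\ge3/4$.*

PROOF. Start a run at time $t_0$ with distribution $v_{t_0}$, and call it *active*. When an active run arrives at $(t+1,q')$, let it remain active with probability equal to the ratio of the left side of (2) to the right side. This choice is made independently and does not affect the moves of the run. By induction, $v_t(q)$ is the probability that the run is active and in state $q$ at time $t$.

Suppose that, with positive probability, the run remains active forever and makes infinitely many outputs. Then, for some $h$, it does so and converges to $h$ with positive probability. Every state of $R_{t_0}$ is reached from the start with positive probability. Hence Lemma 4.2 applies to $Y_t=\{q\in X_t(h)\mid v_t(q)>0\}$ and gives (ii).

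Otherwise, let $a_t$ be the probability that the run is active at time $t$ and makes an output in step $t$ or later. These events decrease to one of probability 0, so $a_t\to0$. Now (i) follows from $v_t(z_t)\ge1/(2s)$ and $v_t(z_t)(1-\pi_\bot(t,z_t))\le a_t$. □

Finally, we need a cheap way to try every number infinitely often. A *pointer* is a pair $(h,b)$, initially $(0,0)$, whose *value* is $h$. When moved at time $t$, it becomes $(h+1,b)$ if $h<b$, and $(0,\lfloor\log t\rfloor)$ otherwise. It occupies $O(\log\log n)$ bits. If it is moved at infinitely many times, it takes every value infinitely often.

## 5. *Upper Bounds on Long-Term Memory*

Our first simulation economizes on probabilities. It keeps one vector and one clock.

**THEOREM 5.1.** *If $M$ has $s$ states, then some deterministic IIM learns $EX(M)\langle1\rangle$ in memory $(s+1)\log n+O(\ell+\log\log n)$.*

PROOF. Define $\lambda_t(q)\in\mathbb N\cup\{\infty\}$ for $q\in R_t$, starting with $\lambda_0=\infty$. Let $\lambda_{t+1}(q')$ be the least of the values $H(q,f(t),q')$ over nonsilent edges $(q,o,q')$ and the values $\lambda_t(q)$ over silent edges $(q,\bot,q')$. A finite $\lambda_t(q)$ is live at $(t,q)$ and can be stored as a note. Put
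$$Y_t(h)=X_t(h)\cup\{q\in R_t\mid\lambda_t(q)=h\}.$$
Then $h$ is live at every state of $Y_t(h)$.

The deterministic machine $D$ maintains $t$, $R_t$, the records, the notes for $\lambda_t$, a pointer, and one test. It always outputs the value of the pointer. When the pointer takes a value $h$ at time $t$ (including time 0), $D$ starts the $h$-test from $Y_t(h)$. When the test fails, $D$ moves the pointer. The clock and the test occupy $(s+1)\log n+O(\log\log n)$ bits. Everything else occupies $O(\ell+\log\log n)$ bits.

Consider a convergent run, and let $q_t$ be its state at time $t$. If it makes infinitely many outputs, let $h$ be their limit. If it makes finitely many, then $\lambda_t(q_t)$ is finite and nonincreasing after the last of them, and we let $h$ be its final value. In both cases, for all large $t$, the run is in $Y_t(h)$ and respects $h$.

Almost every run converges, and there are countably many $h$. So some $h$ satisfies the hypothesis of Lemma 4.2. By Lemma 4.3, a test for this $h$ never fails if it is started late enough. The pointer therefore moves only finitely often. Its last test never fails, so its last value computes $f$, by Lemmas 4.3 and 4.1. □

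The second simulation economizes on notes, of which the first keeps $s$. One note is saved because a conjecture that has been output remains in force without being remembered. Another is saved because a machine that has a live conjecture for every state can afford to commit itself to one of them.

**THEOREM 5.2.** *If $M$ has $s\ge2$ states, then some deterministic IIM learns $EX(M)\langle1\rangle$ in memory $(s-2)\ell+O(\log n)$.*

PROOF. The machine $D$ always maintains $t$, $R_t$, the records, two pointers, and a vector $\mu$. This vector starts as the unit vector of the initial state and is advanced along all edges. We read the pointer values $0,1,2,\ldots$ as the *options* $\bot,0,1,\ldots$.

$D$ alternates between *searches* and *trials*. During a trial, it keeps one test in addition to the above. During a search, it keeps a test (possibly one that has failed), a tolerance $\varepsilon$, a set $S\subseteq R_t$, a vector $\nu$ supported on $S$, and a *label* for each state of $S$. A label is either a note or the mark $*$, which stands for the current conjecture of $D$. The following conditions will hold between steps.

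(A) In a search, $|S|\le s-1$, at least one label is $*$, and each label stands for a conjecture that is live at its state.

(B) A test that has not failed is a $\bot$-test or an $h$-test for the current conjecture $h$. The current conjecture is live at every state in the support of the test vector. In a search, this support lies in $S$.

By (A), at most $s-2$ notes are stored. All the other information occupies $O(\log n)$ bits, so the memory bound follows.

$D$ uses two procedures.

*Beginning a search at $(t,q)$.* This is done only when the current conjecture is live at $(t,q)$. Set $S=\{q\}$ and label $q$ with $*$. Let $\nu$ be the unit vector of $q$, set $\varepsilon=\delta_t$, and start the $\bot$-test from $\{q\}$.

*Selecting with a vector $v$ and a pointer.* Here $v$ is supported on $S$. Move the pointer. If its option is a number $h$ and $X_t(h)\cap S\ne\emptyset$, output $h$ and start the $h$-test from $X_t(h)\cap S$. Otherwise, let $z$ be the first state maximizing $v$. Output the conjecture for which the label of $z$ stands (no output is needed if the label is $*$), and start the $\bot$-test from $\{z\}$.

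Initially, $D$ waits for a step with a nonsilent edge. It outputs the conjecture of that edge and begins a search at its endpoint. It then proceeds as follows.

*Begin step $t$ of a search.* Advance $\nu$ along all edges that leave $S$, and advance the test unless it has failed. Replace $S$ by the set of endpoints of the edges that leave $S$. Label each state $q'$ of the new set by considering the edges into $q'$ from the old set:

- If one of them, say from $q$, is nonsilent, use the note $(q,f(t),q')$.
- Otherwise, if one of them starts at a state labeled with a note, copy that note.
- Otherwise, use $*$.

Let $T$ be the set of states now labeled $*$, and let $t$ now denote the new time. Apply the first applicable rule, if there is one.

1. If $S=Q$, select with $\mu$ and the first pointer. Erase $S$, $\nu$, and the labels, and begin a trial with the new test.
2. If the test has failed, now or earlier, and $\nu(T)\le\varepsilon$, remove $T$ from $S$ and set $\nu$ to zero on $T$. Select with $\nu$ and the second pointer. Relabel with $*$ one state from which the new test starts, and set $\varepsilon=\delta_t$.
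3. If $T=\emptyset$, relabel with $*$ one state in the support of the test vector.

*End step.*

*Begin step $t$ of a trial.* Advance the test. If it fails, take a state $q$ in the support of the previous test vector and an edge $(q,o,q')$. Output $o$ if $o\ne\bot$, and begin a search at $(t+1,q')$.

*End step.*

We check that these instructions can be carried out. Within one search, each tolerance $\delta_t$ is used for at most one removal. By (1), removals and rounding each cost $\nu$ at most $1/4$, so its mass is always at least $1/2$. In particular, rule 2 leaves $S$ nonempty. That rule also removes every old mark $*$ before the conjecture changes. When rule 3 applies, the test has not failed, since otherwise rule 2 would apply. By (B), the state chosen in rule 3 belongs to $S$ and the current conjecture is live there. Also by (B), the current conjecture is live where a search begins after a trial. Thus (A) and (B) are preserved.

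We now show that $D$ learns $f$. A trial ends only when its test fails. Apply Lemma 4.4 to $\mu$. In case (i), every sufficiently late trial with option $\bot$ lasts forever, by Lemma 4.3. In case (ii), so does every sufficiently late trial with option $h$. If there were infinitely many trials, the first pointer would offer each option infinitely often. Hence there are only finitely many trials. If the last one never ends, then the conjecture of $D$ is constant from its beginning, and is correct by (B) and Lemmas 4.3 and 4.1.

Otherwise, $D$ remains in one search forever. In this search, a test is replaced only by rule 2, and only after it has failed. Lemma 4.4 applies to the vectors $\nu$ held between steps. The argument just given, applied to the second pointer, shows that rule 2 is used finitely often. So $D$ has a last conjecture and a last test. If that test never fails, the conjecture is correct as before.

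Suppose finally that the last test has failed by time $t_1$. Write $S_t$, $T_t$, and $\nu_t$ for the values at times $t\ge t_1$. Since rule 2 does not apply again, $\nu_t(T_t)>\varepsilon$ for a fixed $\varepsilon>0$. Hence rule 3 does not apply either. By the labeling rule, every edge from $S_t$ into $T_{t+1}$ is silent and starts in $T_t$. It follows that
$$\varepsilon<\nu_t(T_t)\le\sum_{q\in T_{t_1}}\nu_{t_1}(q)\cdot\Pr\bigl(\text{a run from }(t_1,q)\text{ is silent until time }t\bigr).$$
Letting $t$ grow, we obtain a state $q\in T_{t_1}$ with $\pi_\bot(t_1,q)>0$. By (A), the last conjecture of $D$ is live at $(t_1,q)$. By Lemma 4.1, it computes $f$. □

**COROLLARY 5.3.** *Suppose that a finite-state machine learns $U$ with probability 1. If the machine has at most two states, or if one polynomial bounds all functions in $U$, then $U$ is learned deterministically in memory $O(\log n)$.*

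PROOF. Use Theorem 5.2 with $s=2$ in the first case, and Theorem 5.1 with $\ell=O(\log n)$ in the second. □

## 6. *Lower Bounds on Long-Term Memory*

The probabilistic machines of this section read their data as *instructions*. An instruction has a keyword, a bounded number of numerical fields, and possibly a bit string $w$. Its numeral is a 1, followed by self-delimiting codes for the keyword and the fields, followed by $w$. If the fields are at most $a$, its length is $|w|+O(\log a)$. Data that are not instructions, including 0, are ignored.

Fix a recursive function $p$ with $\varphi_{p(e,y)}(x)=\varphi_e(\langle y,x\rangle)$. Each construction below depends effectively on a parameter $e$ and assigns partial functions to *names* $y$. By the recursion theorem, we may choose $e$ so that $p(e,y)$ computes the function named $y$, for every $y$. We always make this choice.

All our machines obey the instruction $\mathrm{set}(e)$, which means: output $p(e,0)$ and return to the initial state. By the recursion theorem, every fragment $\sigma$ then extends to a function $\sigma\,0^a\,\mathrm{set}(e)\,0^\infty$ that is learned with certainty. Here $a$ may be any recursive function of $e$. Some of our classes bound $|f(t)|$ by an unbounded nondecreasing function of $t$, and a large $a$ lets the added instruction meet that bound. So a deterministic learner for any of our classes terminates on every fragment that meets the length bound of the class, if it has one. This makes the case distinctions below effective.

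We begin with long data.

**THEOREM 6.1.** *For every $s\ge3$, there is an $s$-state machine $M$ such that $U_s=EX(M)\langle1\rangle$ has the following property. Let $D$ be a deterministic IIM that learns $U_s$, and let $m_1\le m_2\le\cdots$ be a recursive sequence of positive integers. Then there is an $f\in U_s$ such that, for infinitely many $j$, $D$ holds at least $(s-2)m_j$ bits after an initial fragment of $f$ with*
$$\ell\le m_j+O(\log j)\qquad\text{and}\qquad m_j\le n\le(s-2)(m_1+\cdots+m_j)+O(j\log j).$$
*The implied constants may depend on $D$ and on the sequence.*

PROOF. Let $k=s-2$. The states of $M$ are *wait* (the initial state), *done*, and $1,\ldots,k$. There are two further instructions.

- $\mathrm{offer}(i,r,e,j,w)$, for $1\le i\le k$: if the state is *wait*, then with probability $2^{-r}$ output $p(e,\langle j,i,w\rangle)$ and go to state $i$.
- $\mathrm{verdict}(i)$, for $0\le i\le k$: go from state $i$ to *done*, and from any other state among $1,\ldots,k$ to *wait*.

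In all other situations, $M$ does nothing. Triples $\langle j,i,w\rangle$ are coded as positive integers.

We construct two functions $f$ and $g$ in stages $j=1,2,\ldots$. Both begin with $\mathrm{set}(e)$, and a variable $r$ is initially 1. Between stages, $D$ will have the same configuration on the two fragments built so far.

*Begin stage $j$.* For a tuple $\mathbf w=(w_1,\ldots,w_k)$ of strings of length $m_j$, let
$$\beta(\mathbf w)=\mathrm{offer}(1,r,e,j,w_1)\cdots\mathrm{offer}(k,r,e,j,w_k).$$

*Case 1.* For some $\mathbf w$, reading $\beta(\mathbf w)$ leaves $D$ with a different current conjecture or with at least $km_j$ bits. Extend both functions by $\beta(\mathbf w)\,\mathrm{verdict}(0)$, and increase $r$ by 1.

*Case 2.* Otherwise. There are $2^{km_j}$ tuples, and fewer strings of length less than $km_j$. So two tuples $\mathbf w\ne\mathbf w'$ lead to the same configuration. Choose $i$ with $w_i\ne w'_i$. Extend $f$ by $\beta(\mathbf w)\,\mathrm{verdict}(i)$ and $g$ by $\beta(\mathbf w')\,\mathrm{verdict}(i)$. Give $g$ the name $\langle j,i,w'_i\rangle$.

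*End stage $j$.*

Every name not given to $g$ is a name of $f$. This assignment is effective, since stage $j$ settles the names whose first component is $j$.

We claim that $f\in U_s$. No name of $g$ is offered in $f$, so every conjecture that $M$ can make on $f$ is correct. It makes at least one, and it suffices to show that it almost surely makes finitely many. Each stage begins in *wait* or *done*. Let $a_j$ be the probability that stage $j$ begins in *wait*, and let $r_j$ be the value of $r$ used in that stage. The probability of an output in stage $j$ is at most $ka_j2^{-r_j}$.

The stages of Case 1 have distinct values $r_j$, so these bounds sum to at most $k$ over those stages. In a stage of Case 2, $M$ enters *done* with probability
$$a_j2^{-r_j}(1-2^{-r_j})^{i-1}\ge a_j2^{-r_j}2^{-k}.$$
It enters *done* at most once, so the bounds sum to at most $k2^k$ over those stages. The first Borel–Cantelli lemma [Feller 1968] proves the claim.

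Suppose that Case 1 occurs only finitely often. Then $r$ is eventually constant. On input $g$, each late stage takes $M$ from *wait* to *done* with probability at least $2^{-r-k}$, so $M$ almost surely reaches *done*. Its last conjecture then comes from a name of $g$. Hence $g\in U_s$. But $f\ne g$, and $D$ has the same current conjecture on both functions at the end of every stage. So $D$ fails on one of them, a contradiction.

Thus Case 1 occurs infinitely often. Since $D$ learns $f$, it changes its conjecture in only finitely many stages. In infinitely many stages $j$, therefore, it holds at least $km_j$ bits after the last offer. The offers of stage $j$ have length $m_j+O(\log j)$, which gives the stated bounds on $\ell$ and $n$. □

**COROLLARY 6.2.**

(a) *If $0\le\alpha<s-2$, then no deterministic IIM learns $U_s$ in memory $\alpha\ell+O(\log n)$.*

(b) *Let $\rho$ be recursive, nondecreasing, and unbounded. Every deterministic IIM that learns $U_3$ holds more than $n-\rho(n)$ bits infinitely often on some $f\in U_3$.*

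PROOF. For (a), take $m_j=j$. Then $\alpha\ell+O(\log n)\le\alpha j+O(\log j)<(s-2)j$ for large $j$. For (b), choose $m_j\ge m_{j-1}$ with $\rho(m_j)\ge m_1+\cdots+m_{j-1}+j^2$. Then $n-m_j<\rho(m_j)\le\rho(n)$ for large $j$. □

We turn to short data. We will force a deterministic learner to keep $s+1$ counters at once, by means of the following pumping lemma.

Fix integers $1\le B\le C$, and let $L=B^{s+1}$. Call a word over $\{0,\ldots,s\}$ *modest* if it has at most $L$ zeros and at most $2C$ occurrences of each other letter. Call it *short* if, in addition, it has fewer than $B$ zeros.

**LEMMA 6.3.** *For every deterministic automaton over $\{0,\ldots,s\}$, finite or infinite, at least one of the following holds:*

(a) *The short words lead to at least $L$ different states.*

(b) *There are a letter $i\ne0$ and words $u,v$ that lead to the same state, with the following properties. The word $u$ has exactly $C$ occurrences of $i$ and at most $C$ of every nonzero letter. The word $v$ is modest and has fewer than $B$ occurrences of $i$.*

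(c) *There are a modest word $v$ and an $m\ge1$ such that $v$ and $v0^m$ lead to the same state.*

PROOF. We grow a subgraph $G$ of the transition graph, starting with the initial state and no edges. For a vertex $q$, let $\mathrm{low}_i(q)$ be the least number of occurrences of $i$ on a path in $G$ from the initial state to $q$. Continue as long as $G$ has fewer than $L$ vertices, is acyclic, and has no path with $C$ occurrences of one nonzero letter. At each turn, add a missing transition from a vertex $q$ on a letter $i$ with $\mathrm{low}_i(q)<B-1$, together with its endpoint. Every vertex remains reachable in $G$, and all values $\mathrm{low}_i$ remain below $B$.

Suppose that we are to continue, but no such transition exists. Let $y\in\{0,\ldots,B-1\}^{s+1}$. The set of vertices with $\mathrm{low}\le y$ in every coordinate contains the initial state. As $G$ is acyclic, some vertex $q$ of this set has no edge into the set. If $\mathrm{low}_i(q)<y_i$, then the transition from $q$ on $i$ is present and does lead into the set. Hence $\mathrm{low}(q)=y$. Distinct vectors $y$ give distinct vertices, so $G$ has $L$ vertices, a contradiction.

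The process therefore stops because one of the three conditions fails. At that point $G$ has at most $L$ vertices. A simple path has fewer than $L$ edges. It uses the last added edge at most once, so it has fewer than $2C$ occurrences of each nonzero letter. Thus simple paths spell modest words. Moreover, each value $\mathrm{low}_i(q)$ is attained on a simple path.

If $G$ has $L$ vertices, the simple paths attaining $\mathrm{low}_0$ give (a). Suppose that some path has $C$ occurrences of a nonzero letter, as happens whenever a cycle contains a nonzero letter. Extend it backward to the initial state, and cut it at the first point where some nonzero letter $i$ has occurred $C$ times. This path gives $u$, and a simple path attaining $\mathrm{low}_i$ at its endpoint gives $v$. So (b) holds. In the remaining case, $G$ has a cycle of zeros, which gives (c). □

**THEOREM 6.4.** *For every $s\ge1$, there are an $s$-state machine $M$ and a constant $c$ such that the class*
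$$V_s=\{f\in EX(M)\langle1\rangle\mid |f(t)|\le c\log\log t\text{ for all }t\}$$
*is learned deterministically in memory $(s+1)\log n+O(\log\log n)$, while every deterministic IIM that learns $V_s$ holds at least $(s+1)\log n-O(\log\log n)$ bits infinitely often on some $f\in V_s$.*

PROOF. The upper bound is Theorem 5.1. The states of $M$ are $0,\ldots,s-1$, and 0 is initial. The instruction $\mathrm{tick}(i,j,K,e,y)$ has $0\le i\le s$ and $K$ a power of 2. With
$$B=2^j,\qquad C=KB,\qquad L=B^{s+1},$$
it has the following effect.

- If $i=0$, output $p(e,y)$ with probability $1/(K^2L)$.
- If $0<i<s$ and the state is 0, go to state $i$ with probability $1/(2^sC)$.
- If $i=s$, output $p(e,y)$ with probability $1/(KC)$.

The instruction $\mathrm{close}(i,e,y)$, for $1\le i\le s$, outputs $p(e,y)$ if the state is $i$, and in any case returns $M$ to state 0. For $i=s$, it never causes an output.

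Let $D$ learn $V_s$. We construct a function $f$, named 0, and a *rival* $g$, which may be discarded and replaced from time to time. The first rival is named 1. Both fragments are initially empty. The construction has stages $r=2,3,\ldots$, which are divided into rounds. Between rounds, $D$ has the same configuration on the two fragments, although their lengths may differ.

*Begin stage $r$.* Let $K$ be the least power of 2 with $K\ge r^2$. The *favored* function is $f$ if $r$ is even and $g$ if $r$ is odd. Let $y$ be its name. Perform the following round at most $K$ times.

Let $j\ge\max(e,r)$ be least such that $2^j$ is at least the size of the present fragment of $f$. Append $2^j$ copies of the datum 0 to both functions. Now identify each letter $i\in\{0,\ldots,s\}$ with $\mathrm{tick}(i,j,K,e,y)$, and regard $D$ as an automaton whose states are configurations, started in the present one.

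*Case 1.* Some short word leaves $D$ with a different current conjecture or with at least $(s+1)j$ bits. Append that word and $\mathrm{set}(e)$ to $f$. Discard the rival, and start a new one, named $r$, as a copy of the present fragment of $f$. End the stage.

*Case 2.* Otherwise. The short words lead to fewer than $2^{(s+1)j}=L$ configurations. So a search finds words as in (b) or (c) of Lemma 6.3. For (c), put $u=v0^{mK^2L}$ and $i=s$. Append $u\;\mathrm{close}(i,e,y)$ to the favored function and $v\;\mathrm{close}(i,e,y)$ to the other. End the stage unless the words came from (b) with $i=s$.

*End stage $r$.*

All fields in a round are at most $\max(s,2j^2)$, and its instructions occur at positions $t\ge2^j$. So there is a constant $c$, independent of $D$ and $e$, for which all fragments considered meet the length bound of $V_s$. Every round begins with $M$ in state 0, so its behaviors in different rounds are independent. We need two estimates.

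*On the favored function, a stage without Case 1 produces the output $p(e,y)$ with probability at least $2^{-s-1}$.* There are three ways for such a stage to end.

- It ends with (c). Then $u$ gives at least $K^2L$ independent chances of probability $1/(K^2L)$, so an output occurs with probability at least $1/2$.
- It has $K$ rounds of (b) with $i=s$. These give $KC$ independent chances of probability $1/(KC)$, with the same conclusion.
- It ends with (b) and $i<s$. Throughout $u$, the state is 0 with probability at least $1-(s-1)/2^s\ge1/2$. Each of the $C$ occurrences of $i$ therefore moves $M$ to state $i$ with probability at least $1/(2^{s+1}C)$. These events are disjoint, and each leads to an output at the closing instruction.

*On the other function, unless it is discarded, the stage produces the output $p(e,y)$ with probability at most $6/r^2$.* Every round but the last uses a modest word with fewer than $B$ occurrences of the letter $s$, and closes silently. It contributes at most
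$$\frac{L}{K^2L}+\frac{B}{KC}=\frac2{K^2}.$$
The last round also uses a modest word, whose ticks contribute at most $1/K^2+2/K\le3/K$. If it closes with $i<s$, the closing instruction contributes at most $B/(2^sC)\le1/K$. The total is at most $6/K\le6/r^2$.

Now run $M$ on $f$. Each even stage outputs $p(e,0)$ with probability at least $2^{-s-1}$, and does so with certainty if Case 1 occurs. Other conjectures appear only in odd stages $r$, with probability at most $6/r^2$. By the two Borel–Cantelli lemmas, $M$ almost surely outputs $p(e,0)$ infinitely often and other conjectures finitely often. Hence $f\in V_s$.

Suppose that Case 1 occurs only finitely often. Then the last rival $g$ is total, and the same argument with the parities exchanged shows that $g\in V_s$. In the first round after $g$ is started, two equal fragments receive different words of ticks, each followed by a closing instruction. So $f\ne g$. Yet $D$ has the same current conjecture on both at the end of every round, a contradiction.

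Thus Case 1 occurs infinitely often. Since $D$ learns $f$, only finitely many of these occurrences involve a change of conjecture. In all the others, $D$ holds at least $(s+1)j$ bits after an initial fragment of $f$ whose size satisfies
$$2^j\le n\le3\cdot2^j+(B+2sC)\cdot O(\log j)=O(2^jj^3).$$
Hence $j\ge\log n-O(\log\log n)$, as required. □

With unlimited memory, all success probabilities above $1/2$ are equivalent. Our last theorem shows that, with limited memory, probability 1 differs from every smaller probability.

**THEOREM 6.5.** *There are a one-state machine $M$ and a constant $c$ with the following property. For every $\varepsilon\in(0,1)$, there is a $\gamma>0$ such that no deterministic IIM learns*
$$W_\varepsilon=\{f\in EX(M)\langle1-\varepsilon\rangle\mid |f(t)|\le c\log t\text{ for all }t\}$$
*in memory $\gamma n+O(1)$. Consequently, no finite-state machine learns $W_\varepsilon$ with probability 1.*

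PROOF. On the instruction $\mathrm{try}(r,e,y)$, $M$ outputs $p(e,y)$ with probability $2^{-r}$. Fix a power of two $K\ge2/\varepsilon$. For $r\ge\max(e,K)$, let $N=K2^r$ and $d=N/K^2$, and identify the field of $N$ elements with $\{0,\ldots,N-1\}$. For each of the $N^d$ polynomials $F$ of degree less than $d$ over this field, let
$$\sigma_F=0^N\;\mathrm{try}(r,e,\langle0,F(0)\rangle)\cdots\mathrm{try}(r,e,\langle N-1,F(N-1)\rangle).$$
These instructions have length at most $c\log N$, for an absolute constant $c$. So $\sigma_F$ extends to a member of $W_\varepsilon$ and has size at most $(c+3)N\log N$.

Let $\gamma=1/(3(c+3)K^2)$, and suppose that $D$ learns $W_\varepsilon$ in memory $\gamma n+O(1)$. On the fragments $\sigma_F$ and their prefixes, it has $O(N^{d/3})$ possible memory contents. Its current conjecture is determined by the memory and the datum of the step in which it was output. The fragments $\sigma_F$ therefore lead to $O(N^{2d/3+c})$ configurations. For large $r$, this is less than $N^d$.

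Search for an $r$ and polynomials $F\ne G$ that lead to the same configuration. Let $f=\sigma_F0^\infty$ and $g=\sigma_G0^\infty$. Give $f$ the names $\langle x,F(x)\rangle$, and give $g$ all other names.

On either function, $M$ makes no output with probability $(1-2^{-r})^N\le\exp(-K)\le1/K$. All its outputs on $f$ are correct. On $g$, it can err only at the fewer than $d$ points where $F$ and $G$ agree, and it does so with probability at most $d2^{-r}=1/K$. So both functions belong to $W_\varepsilon$. They are different, but $D$ behaves identically on them in the limit, a contradiction. The last assertion follows from Corollary 5.3. □

## 7. *Conclusions*

We have determined the worst-case memory needed to remove the coin from an $s$-state machine that learns with probability 1. On short data, it is $s+1$ counters of $\log n$ bits, one for each state and one for a clock. On long data, it is $s-2$ stored values. The second cost vanishes for two states, and for three states it can amount to nearly the whole input. In both cases, the lower bound is attained infinitely often on a single function.

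When $\ell$ is proportional to $\log n$, the two costs have the same order. Our results do not determine the leading constant there, and it would be interesting to know whether the costs add. We have also kept the number of states fixed. The exact cost for probabilistic machines whose memory grows with $n$ remains open, as does the effect of presenting the data in an arbitrary order.
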